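\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{mythm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\e}{\mathbf e}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\bg}{\mathbf g}
\newcommand{\bt}{\mathbf t}
\newcommand{\HH}{\mathbf H}

\title{\bf Exact tracking for all time by a bent 3-link magnetic microswimmer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet proposed a feedback that makes the tip of a 3-link magnetic swimmer follow a given trajectory exactly, and observed that it blows up when the swimmer straightens. We ask whether it can run forever along an unbounded path. We work near the straight shape, assumed to be a nondegenerate isolated singularity of the feedback. The tip leads the body along curves whose radius of curvature is uniformly larger than half the body length. The sign of an explicit number, when nonzero, decides whether the straight shape is a trap, reached at a finite time $T$ with a field of order $1/(T-t)$, or is repelling. In the second case, every sufficiently slow trajectory of this kind is tracked exactly for all time, and the feedback creates the swimming stroke by itself. Equal links always give a trap. For the drag ratio $2$ and equal end links, repelling magnetizations exist if and only if the middle link is more than $\lambda_*\approx5.08$ times as long as the others. The swimmer simulated by these authors cannot track a length greater than $O(\alpha_0^2)$ from a rest state with small bend $\alpha_0$. Yet a change of its magnetic moments alone lets it follow all these curves forever, at a speed chosen by the feedback, from small deformations that are large compared with the bend.
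\end{abstract}

\section{INTRODUCTION}

A swimmer without inertia advances by deforming in a non-reciprocal way \cite{Purcell}. For an artificial microswimmer, a convenient source of deformation is a uniform magnetic field acting on a flexible magnetized body. The simplest models are chains of rigid links joined by springs, and oscillating fields are known to give them a net displacement \cite{GO,ADGZ}.

The control theory of these chains has mostly dealt with local controllability at the straight equilibrium and with the obstructions to it \cite{GP,Moreau,GLMP24}. Trajectory tracking is treated in \cite{PBG1,PBG2} by numerical optimization, so it is approximate and the horizon is finite.

An exact method was given in \cite{GLMP} for a 3-link swimmer that is bent at rest. It solves at each instant for the field that gives the tip the required velocity. This needs a determinant $D$ to be nonzero, and $D$ vanishes at the straight shape. In the simulations of \cite{GLMP}, some trajectories are completed, whereas on others the swimmer aligns and the field diverges. The authors regard the straight shape as a barrier.

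In this paper, we ask whether this barrier is inherent in the method or is a matter of design. \emph{Can the same feedback carry the tip along an entire half-line, or along any gently curved path?} There is no spare input with which to impose a stroke or to avoid the singularity, because the two components of the field are used up by the two coordinates of the tip.

The answer is yes for an explicit open set of swimmers, for slow trajectories and nearly straight initial shapes (Theorems \ref{main} and \ref{design}). These include the rest shape when the bend is small and nonzero. Near the straight shape, the answer is no for the numerical values of \cite{GLMP}, at any speed (Theorem \ref{range}). It becomes yes when only the magnetic moments of that swimmer are changed, if the speed may be modulated and the initial deformation dominates the bend (Theorem \ref{around} and Corollary \ref{examples}). To our knowledge, these are the first results of exact tracking along unbounded paths for a flexible magnetic swimmer.

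Related phenomena are known elsewhere. The straight posture is singular for the head tracking of snake robots \cite{PM,AT}, where it is commonly avoided with redundant actuators \cite{MM}. A filament can beat spontaneously under a follower force \cite{DLG}, and here the feedback plays a similar role. Our tools are classical: zero dynamics \cite{Isidori}, Poincar\'e linearization \cite{Arnold}, trapping regions of Bendixson type, and the bicycle equation \cite{FLT}.

Section \ref{model} presents the model and computes the closed loop near the straight shape. Section \ref{tracking} proves the alternative between tracking for all time and blow-up. Section \ref{sec:design} finds swimmers on the good side of it. Section \ref{equal} returns to equal links, and Section \ref{conclusion} lists some open questions.

\section{MICROSWIMMER MODEL AND TRACKING ISSUES}\label{model}

\subsection{Formulation of the Problem}

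We use the planar model of \cite{GLMP}, but we let the middle link have its own length and each spring its own stiffness. The links have lengths $1,\lambda,1$ with $\lambda>0$. We set $n=\lambda+1$, and $L=n+1$ is the total length. The tip $\mathbf x$ is the free end of the first link. The links make the angles
$$\theta_1=\theta,\qquad \theta_2=\theta+\alpha_1,\qquad \theta_3=\theta+\alpha_1+\alpha_2$$
with a fixed axis. Their unit tangents $\e_i$ point away from the tip, and $\e_i^\perp=J\e_i$, where $J$ is the rotation by $\pi/2$. We write $u\wedge u'=\det(u,u')$. The shape is $\alpha=(\alpha_1,\alpha_2)$ and its amplitude is $r=|\alpha|$.

\paragraph{Elasticity.} The springs store the energy
$$E=\tfrac12\kappa_1\alpha_1^2+\tfrac12\kappa_2(\alpha_2-\alpha_0)^2,\qquad \kappa_1,\kappa_2>0,\quad \alpha_0\in(-\pi,\pi).$$
The rest shape is $(0,\alpha_0)$. We put $E_i=\partial E/\partial\theta_i$.

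\paragraph{Hydrodynamics.} Let $\mathbf X(s)$, $s\in[0,L]$, be the point at arclength $s$ from the tip. In Resistive Force Theory, link $i$ exerts on the fluid the force density
$$\mathbf f=\xi\dot{\mathbf X}+(\eta-\xi)(\dot{\mathbf X}\cdot\e_i^\perp)\,\e_i^\perp .$$
We assume throughout that $k=\eta/\xi-1$ is positive, and we choose units in which $\eta=1$. We put $T_i=\int_0^L\mathbf f\cdot\partial_{\theta_i}\mathbf X\,ds$.

\paragraph{Magnetism.} The uniform field $\HH(t)$ exerts the torque $M_i\,\e_i^\perp\cdot\HH$ on link $i$. The moments $M_i$ are nonzero real numbers, and $\mu_i=1/M_i$.

\paragraph{Dynamics equations.} Without inertia,
\begin{equation}\label{dyn}
\int_0^L\mathbf f\,ds=0,\qquad T_i+E_i=M_i\,\e_i^\perp\cdot\HH\quad(i=1,2,3).
\end{equation}
Summing over $i\ge j$ gives the torque balance of the links $j,\dots,3$, which is the form used in \cite{GLMP}. The model of that paper is the case $\lambda=1$, $\kappa_1=\kappa_2$.

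\subsection{Exact Tracking and Admissible Data}

Fix two numbers $0\le\chi<2/L$ and $0<\psi_0<\pi/2$. A \emph{trajectory} is a $C^2$ map $\Gamma:[0,\infty)\to\mathbf R^2$ with nonzero velocity. We write
$$\dot\Gamma=-\sigma(\cos\vartheta,\sin\vartheta),\qquad \sigma>0,\qquad \psi=\theta-\vartheta .$$
Thus $\psi=0$ when the first link trails exactly behind the tip.

\begin{mydef}
A trajectory and an initial state are \emph{admissible data} if the curvature of $\Gamma$ is at most $\chi$ in absolute value, $\mathbf x(0)=\Gamma(0)$, and $|\psi(0)|\le\psi_0$. A locally integrable field \emph{tracks} $\Gamma$ on an interval if the solution of \eqref{dyn} satisfies $\mathbf x=\Gamma$ there.
\end{mydef}

We decompose the tip velocity as $\dot{\mathbf x}=-w\e_1+v\e_1^\perp$. During tracking, $w=\sigma\cos\psi$ and $v=\sigma\sin\psi$.

The positive constants $c,K,\delta$, and those implied by $O(\cdot)$ and by the two-sided bound $\asymp$, depend only on $\lambda,k,\kappa_i,M_i,\chi,\psi_0$ unless stated otherwise. In particular, they do not depend on $\alpha_0$ or on $\Gamma$.

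\subsection{The Closed Loop Near the Straight Shape}

Put $\nu=\lambda\mu_2$, and define the row vectors
$$\bt_1=(n^2,\,1),\qquad \bt_2=(n^3+3n^2-1,\ n^2+n+1),\qquad \bt_3=(3n^2+n-1,\ 2n^2+n)$$
and the $2\times2$ matrices
\begin{equation}\label{BC}
B=\frac1{2L^3}\begin{pmatrix}n^2(2n+1+k)&2n+1+k\\ 2n+1+k(2n^2-1)&n^2+2n+kn^2\end{pmatrix},\qquad
C=\frac1{6L^2}\begin{pmatrix}\mu_3\bt_3-\nu\bt_2\\ \mu_1\bt_1-\nu\bt_2\end{pmatrix}.
\end{equation}
We have $B=S+hJ$, where $S$ is symmetric and $h=k(n^2-1)/(2L^3)>0$. The matrix $S$ is positive definite, because $S_{11},S_{22}>S_{12}>0$.

Let $(s_1,s_2,s_3)=(\sin\alpha_2,\,-\sin(\alpha_1+\alpha_2),\,\sin\alpha_1)$, so that $\sum s_i\e_i^\perp=0$.

\begin{lem}\label{expansion}
For small $r$, the force balance in \eqref{dyn} is equivalent to
\begin{equation}\label{kin}
\dot\theta=-\tfrac2Lv-\bg\cdot\dot\alpha+O(r^2)v,\qquad \bb\cdot\dot\alpha=-w+O(r)v .
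\end{equation}
It implies
\begin{equation}\label{torq}
\begin{pmatrix}\mu_3T_3-\mu_2T_2\\ \mu_1T_1-\mu_2T_2\end{pmatrix}=(C+O(r^2))\dot\alpha+O(1)v,\qquad \sum\mu_is_iT_i=\cc\cdot\dot\alpha+O(r)v .
\end{equation}
All coefficients are analytic functions of $\alpha$. The function $\bg$ is even, while $\bb=B^T\alpha+O(r^3)$ and $\cc=C^T\alpha+O(r^3)$ are odd.
\end{lem}

\begin{proof}
In the frame of the first link, the force balance is linear in $(w,v,\dot\theta,\dot\alpha)$, with coefficients analytic in $\alpha$. At $\alpha=0$, the normal velocity is
$$Y(s)=v+s\dot\theta+(s-1)_+\dot\alpha_1+(s-n)_+\dot\alpha_2 ,$$
and the balance reads $w=0$ and $\int_0^LY=0$. The latter equation is
\begin{equation}\label{normal}
L^2\dot\theta=-2Lv-n^2\dot\alpha_1-\dot\alpha_2 .
\end{equation}
Hence, for small $r$, we can express $w$, $\dot\theta$ and the $T_i$ linearly in $(v,\dot\alpha)$. A reflection preserves $w$ and changes the signs of $\alpha,\dot\alpha,v,\dot\theta,T_i$. So the coefficients of $w$ are odd in $\alpha$, and those of $\dot\theta$ and $T_i$ are even. It remains to find the leading terms when $v=0$.

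Let $a(s)$ be the angle between the body at $s$ and the first link. To first order in $\alpha$, we have $\dot{\mathbf X}\cdot\e_1=-w-\int_0^saY'$ and $\e_i^\perp\cdot\e_1=-a$. The force balance along $\e_1$ becomes
$$-Lw=\int_0^La(s)\,\big[(L-s)Y'+kY\big]\,ds .$$
The bracket has integral $(1+k)\int_0^LY=0$. Therefore the coefficients of $\alpha_1$ and $\alpha_2$ on the right are
$$-\tfrac12(2n+1+k)\dot\theta\qquad\text{and}\qquad \tfrac12(\dot\theta+\dot\alpha_1+\dot\alpha_2)+\tfrac k2\big((2n+1)\dot\theta+(2n-1)\dot\alpha_1+\dot\alpha_2\big).$$
Substituting \eqref{normal} gives $B$. At $\alpha=0$, $T_i$ is the integral over link $i$ of $\int_s^LY=-\int_0^sY$, so
$$6T_1=-\dot\theta,\qquad 6T_2=-(n^3-1)\dot\theta-\lambda^3\dot\alpha_1,\qquad 6T_3=-(L^3-n^3)\dot\theta-(n^3-\lambda^3)\dot\alpha_1-\dot\alpha_2 .$$
By \eqref{normal}, $6L^2(T_1,T_2,T_3)=(\bt_1\dot\alpha,\ \lambda\bt_2\dot\alpha,\ \bt_3\dot\alpha)$. This gives \eqref{torq}.
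\end{proof}

For small $r\neq0$, the vectors $\e_i^\perp$ span the plane, and $\sum s_i\e_i^\perp=0$ is their only linear relation. So a field satisfying the torque equations exists if and only if $\sum\mu_is_iT_i=p$, where
\begin{equation}\label{p}
p=-\sum\mu_is_iE_i=\kappa_1\alpha_1(\mu_1s_1-\mu_2s_2)-\kappa_2(\alpha_2-\alpha_0)(\mu_3s_3-\mu_2s_2).
\end{equation}
This field is then unique. Our results involve three quadratic forms and one number:
\begin{gather*}
Q(\alpha)=B^T\alpha\wedge C^T\alpha,\qquad N(\alpha)=\alpha^TC\alpha,\qquad \tau=\operatorname{tr}(JC^T)=C_{21}-C_{12},\\
P(\alpha)=\kappa_1\mu_2\alpha_1^2+\big(\kappa_1(\mu_1+\mu_2)-\kappa_2(\mu_2+\mu_3)\big)\alpha_1\alpha_2-\kappa_2\mu_2\alpha_2^2 .
\end{gather*}
Note that $p=P+O(r^4+|\alpha_0|r)$ and that $\Delta:=\bb\wedge\cc=Q+O(r^4)$.

\begin{mydef}\label{types}
The swimmer is \emph{regular} if $Q$ is definite. A regular swimmer is \emph{repelling} if $\tau Q$ is positive definite, and \emph{trapping} if $\tau Q$ is negative definite.
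\end{mydef}

These are open conditions on $(\lambda,k,M_1,M_2,M_3)$, and they do not involve the springs. Changing the signs of all the $M_i$ and of $\HH$ leaves the motion unchanged and reverses $Q,N,P,\tau$. \emph{For a regular swimmer, we always choose the sign that makes $Q$ positive.}

For such a swimmer, $\Delta\asymp r^2$ near $0$. Solving the two linear equations for $\dot\alpha$, we find that tracking is equivalent to the first equation of \eqref{kin} together with
\begin{equation}\label{closed}
\Delta\,\dot\alpha=p\,J\bb+w\,JC^T\alpha+O(r^2\sigma).
\end{equation}
Every tip velocity is thus produced by exactly one field. In other words, the straight shape is an isolated zero of the determinant $D$ of \cite{GLMP}, and this field is the feedback of that paper.

Fix a small $r_1>0$, which we will decrease finitely many times. By \emph{the solution} we mean the maximal solution of this closed loop in $\{0<r<r_1\}$, defined on $[0,T)$. Any tracking field coincides almost everywhere with the feedback on $[0,T)$. If $T<\infty$, then $\limsup r=r_1$ or $\liminf r=0$ as $t\to T$.

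\section{TRACKING FOR ALL TIME, OR BLOW-UP}\label{tracking}

In this section the swimmer is regular. We control in turn the heading, the largest amplitude and the smallest amplitude. The estimates at time $t$ use the trajectory only on $[0,t]$.

\subsection{Polar Coordinates for the Shape}

The vector field $X=J\bb$ has linear part $JB^T=hI+JS$, with eigenvalues $h\pm i\omega$, where $\omega=\sqrt{\det S}$. We use Poincar\'e's theorem \cite[Chapter 5]{Arnold}: near a zero with such eigenvalues, $h\omega\ne0$, an analytic planar field is conjugate to its linear part by a unique analytic map tangent to the identity. Since $X$ is odd, uniqueness makes this map odd. We obtain a chart $\zeta=S^{1/2}\alpha+O(r^3)$ whose polar coordinates $(\rho,\phi)$ satisfy
$$X\rho=h\rho,\qquad X\phi=\omega,\qquad \rho\asymp r .$$
For a quadratic form $W$, put $\widehat W(\phi)=W\big(S^{-1/2}(\cos\phi,\sin\phi)\big)$. Then $W(\alpha)=\rho^2\widehat W(\phi)+O(r^4)$.

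Let $\beta=h/\omega>0$. The 1-forms $\bb\cdot d\alpha$ and $\rho\,d\rho-\beta\rho^2d\phi$ both vanish on $X$, and both equal $\alpha^TB\,d\alpha+O(r^3)$. They are therefore proportional, with ratio $1+O(r^2)$. By \eqref{kin},
\begin{equation}\label{slack}
\rho\dot\rho-\beta\rho^2\dot\phi=-w+O(r\sigma).
\end{equation}
Applying $d\phi=\omega\rho^{-2}\,\alpha\wedge d\alpha+O(r)$ to \eqref{closed}, and using $X\phi=\omega$ for the first term, we also get
\begin{equation}\label{phase}
\Delta\,\dot\phi=\omega\,(p+w\widehat N)+O(r\sigma).
\end{equation}
Equation \eqref{slack} is a form of the usual area rule for small strokes. To advance its tip, the swimmer must either straighten or turn its shape counterclockwise around $0$.

\subsection{Three Estimates}

\begin{lem}[Heading]\label{heading}
There is a $C^1$ function $G(\alpha)=O(r)$ such that $\tilde\psi=\psi+G(\alpha)$ satisfies
\begin{equation}\label{bike}
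\dot{\tilde\psi}=-\tfrac2L\,\sigma\sin\tilde\psi-\dot\vartheta+O(r\sigma).
\end{equation}
For admissible data, $\cos\psi\ge c$ and $\cos\tilde\psi\ge c$ on $[0,T)$. In particular, $w\asymp\sigma$.
\end{lem}

\begin{proof}
Let $\Phi_u$ be the flow of $-X$. Near $0$, both $|\Phi_u(\alpha)|/r$ and $|D\Phi_u(\alpha)|$ are at most $Ke^{-hu/2}$ for $u\ge0$. Regard $\bg$ as a 1-form, and set $G=\int_0^\infty\bg(X)\circ\Phi_u\,du$. Since $\Phi_u^*\bg\to0$, Cartan's formula gives
$$\bg=dG+\int_0^\infty\Phi_u^*(\iota_X\,d\bg)\,du .$$
The coefficients of $\bg$ are even, so $d\bg=O(r)$ and the integral is $O(r^2)$. The integral also vanishes on $X$, so it equals $O(r)\,\bb\cdot d\alpha$. By \eqref{kin}, $\bg\cdot\dot\alpha=\dot G+O(r\sigma)$, and \eqref{bike} follows.

Choose $\psi_1\in(\psi_0,\pi/2)$ with $\frac2L\sin\psi_1>\chi$, and recall that $|\dot\vartheta|\le\chi\sigma$. If $r_1$ is small, then $|\tilde\psi(0)|<\psi_1$, and \eqref{bike} points strictly inward at $\tilde\psi=\pm\psi_1$.
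\end{proof}

Up to its error term, \eqref{bike} describes a bicycle of length $L/2$ whose front wheel follows $\Gamma$. This is the origin of the bound $2/L$ on the curvature.

\begin{lem}[Largest amplitude]\label{upper}
For admissible data and $t<T$,
\begin{equation}\label{up}
r(t)\le K\max\Big\{r(0),\ \max_{[0,t]}\sqrt\sigma\Big\}.
\end{equation}
If $N$ is negative definite, then moreover
\begin{equation}\label{budget}
r(t)^2+\int_0^t\sigma\le K\,r(0)^2 .
\end{equation}
\end{lem}

\begin{proof}
We first find a ray on which the springs oppose counterclockwise motion. By \eqref{p},
$$p(0,\alpha_2)=-\kappa_2\mu_2(\alpha_2-\alpha_0)\sin\alpha_2,\qquad p(\alpha_1,0)=\big(\kappa_1\mu_2\alpha_1+\kappa_2\alpha_0(\mu_2+\mu_3)\big)\sin\alpha_1 .$$
Use the first formula if $\mu_2>0$ and the second if $\mu_2<0$. On a half-axis where the term containing $\alpha_0$ is nonpositive, $p\le-cr^2$. Some ray $\mathcal R=\{\phi=\phi_*\}$ lies within $O(r^3)$ of this half-axis, so $p\le-cr^2$ on $\mathcal R$ too. By \eqref{phase}, there is $K_1$ such that $\dot\phi<0$ whenever $\alpha\in\mathcal R$ and $r^2>K_1\sigma$.

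Let $[\phi]\in(0,2\pi]$ be $\phi-\phi_*$ modulo $2\pi$, and put
$$V=\rho^2e^{-2\beta[\phi]}\asymp r^2 .$$
Off $\mathcal R$, equation \eqref{slack} and Lemma \ref{heading} give $\dot V\le-c\sigma$. At a crossing of $\mathcal R$ with $\dot\phi<0$, $V$ is multiplied by $e^{-4\pi\beta}<1$. Hence $V$ decreases on every time interval where $r^2>K_1\sigma$.

Let $t_0$ be the last time in $[0,t]$ at which $r^2\le K_1\sigma$, or $t_0=0$ if there is none. Then $r(t)\le Kr(t_0)$, which proves \eqref{up}.

If $N$ is negative definite, then $w\widehat N+O(r\sigma)<0$ in \eqref{phase}. Every crossing of $\mathcal R$ is then clockwise, whatever the speed. So $V(t)+c\int_0^t\sigma\le V(0)$, which proves \eqref{budget}.
\end{proof}

\begin{lem}[Smallest amplitude]\label{lower}
Let $\tau\neq0$. There are a positive definite quadratic form $U(\alpha)$ and $\delta_1>0$ such that, for admissible data,
\begin{equation}\label{U}
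\operatorname{sgn}(\tau)\,\dot U\asymp\sigma\qquad\text{whenever } r\le\delta_1\sigma .
\end{equation}
If $\tau<0$, $T<\infty$ and $\liminf_{t\to T}r=0$, then, with constants that may depend on $\Gamma$,
\begin{equation}\label{rates}
r(t)\asymp\sqrt{T-t},\qquad |\HH(t)|\asymp\frac1{T-t}\qquad\text{as }t\to T .
\end{equation}
\end{lem}

\begin{proof}
Since $Q$ is definite, $B^{-T}C^T$ has no real eigenvalue, so its determinant is positive. As $\det B=\omega^2+h^2$, we get $\det C>0$. Thus $JC^T$ has positive determinant and trace $\tau$, and the real parts of both its eigenvalues have the sign of $\tau$. Lyapunov's equation provides a positive definite $U$ with $\nabla U\cdot JC^T\alpha=\operatorname{sgn}(\tau)r^2$. Since $p=O(r)$, equation \eqref{closed} gives
\begin{equation}\label{Udot}
\Delta\,\dot U=\operatorname{sgn}(\tau)\,w\,r^2+O\big(r^3(1+\sigma)\big).
\end{equation}
This implies \eqref{U} when $r_1$ and $\delta_1$ are small.

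For the second claim, note that $\sigma\asymp1$ on $[0,T]$. Once $U$ is small enough, \eqref{U} applies until time $T$. So $U\asymp T-t$, which is the first rate.

By \eqref{closed}, $|\dot\alpha|\asymp1/r$ near $T$. Then \eqref{dyn} gives $\e_i^\perp\cdot\HH=O(1/r)$ for each $i$. Two of the links make an angle at least $r/\sqrt2$, so $|\HH|=O(r^{-2})$. Conversely, $|\e_i^\perp-\e_2^\perp|\le r$, so \eqref{dyn} and \eqref{torq} give $|C\dot\alpha|\le K(r|\HH|+1)$. Since $C$ is invertible, $|\HH|\ge cr^{-2}$ near $T$.
\end{proof}

\subsection{Main Result}

\begin{mythm}\label{main}
For a repelling or trapping swimmer, there is $\delta>0$ such that the following holds for every $\alpha_0\in(-\pi,\pi)$ and all admissible data.
\begin{enumerate}
\item[(i)] Suppose that the swimmer is repelling, $0<r(0)\le\delta$ and $\sigma\le\delta$. Then the feedback is defined for all $t\ge0$ and tracks $\Gamma$ on $[0,\infty)$, and
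$$c\min\Big\{r(0),\ \min_{[0,t]}\sigma\Big\}\le r(t)\le K\max\Big\{r(0),\ \max_{[0,t]}\sqrt\sigma\Big\}.$$
If $\inf\sigma>0$, the field is bounded and the shape winds infinitely many times around the straight shape.
\item[(ii)] Suppose that the swimmer is trapping and $0<r(0)\le\delta\min\{1,\inf\sigma\}$. Then the swimmer becomes straight at a finite time $T$, with the rates \eqref{rates}. No integrable field tracks $\Gamma$ on $[0,T]$.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) The upper bound is \eqref{up}. For small $\delta$, it keeps $r$ below $r_1/2$. By \eqref{U}, $U$ increases at every instant of $[0,t]$ at which $r\le\delta_1\min_{[0,t]}\sigma$. This gives the lower bound, and hence $T=\infty$.

If $\inf\sigma>0$, then $(\alpha,\psi,\sigma)$ stays in a compact set on which the feedback, written in the frame of the first link, is continuous. So the field is bounded. By \eqref{slack}, $\beta\dot\phi\ge\frac d{dt}\log\rho+c\sigma$, so $\phi\to+\infty$.

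(ii) For small $\delta$, the set $\{U\le U(\alpha(0))\}$ lies in $\{r\le\min(r_1/2,\,\delta_1\inf\sigma)\}$. By \eqref{U}, the solution stays in this set and $\dot U\le-c\inf\sigma$. Hence $T<\infty$ and Lemma \ref{lower} applies. A tracking field must equal the feedback before $T$, and the feedback is not integrable at $T$.
\end{proof}

\begin{rmk}
If $0<|\alpha_0|\le\delta$, part (i) applies to a swimmer that starts at rest. The bend is what allows this start, since at $\alpha=0$ every field gives $w=0$. Also, multiplying $\kappa_1$, $\kappa_2$ and $\HH$ by a common factor only rescales time. So part (i) covers any prescribed bounded speed if the springs are stiff enough.
\end{rmk}

\section{DESIGN OF REPELLING SWIMMERS}\label{sec:design}

We now decide which case of Theorem \ref{main} occurs. By Descartes' rule of signs, the polynomial
$$\Pi(\lambda)=4\lambda^5-68\lambda^3-155\lambda^2-114\lambda-27$$
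has exactly one positive root $\lambda_*$. It satisfies $5.07<\lambda_*<5.08$.

\begin{mythm}\label{design}\leavevmode
\begin{enumerate}
\item[(i)] If $\lambda=1$, every regular swimmer is trapping, for every ratio $\eta/\xi>1$.
\item[(ii)] If $\eta=2\xi$, there are moments that make the swimmer repelling if and only if $\lambda>\lambda_*$. An example is $\lambda=9$ with $M_1:M_2:M_3=2:225:75$.
\item[(iii)] Repelling swimmers exist for every ratio $1<\eta/\xi\le2$.
\end{enumerate}
\end{mythm}

\begin{proof}
We write a form $q_1\alpha_1^2+q_2\alpha_1\alpha_2+q_3\alpha_2^2$ as $(q_1,q_2,q_3)$, and we drop positive factors from $Q$ and $\tau$. We use the following elementary fact. If $A_1,A_3>0$, the expression $A_1q_1+A_2q_2+A_3q_3$ is positive on all positive definite forms when $A_2^2\le A_1A_3$, and is negative on some of them otherwise.

(i) For $n=2$, formula \eqref{BC} gives $\tau=4\mu_1-12\mu_2-10\mu_3$ and $Q=(q_1,q_2,q_3)$, where
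$$q_1=(5+k)(3\mu_3-\mu_2),\qquad q_2=(8+2k)\mu_2+(2k-6)\mu_3,\qquad q_3=(13+3k)\mu_2-(3+k)\mu_1 .$$
Comparing the coefficients of the $\mu_i$, we check that
$$-(9+4k)(3+k)\,\tau=\frac{10k^2+86k+72}{5+k}\,q_1+(5k-9)\,q_2+(16k+36)\,q_3 .$$
The first and third coefficients exceed $5k+9\ge|5k-9|$. So $Q>0$ forces $\tau<0$.

(ii) For $k=1$, the rows of $B$ are $(n^2,1)$ and $(n,n)$, up to a common positive factor. We find
\begin{gather*}
q_1=(n+1)\big((2n-1)\mu_3-(n-1)\nu\big),\qquad q_2=(2n+1)\nu-n\mu_3,\qquad q_3=n\big((n+2)\nu-\mu_1\big),\\
\tau=n^2\mu_1-(n+2)(n^2-1)\nu-n(2n+1)\mu_3 .
\end{gather*}
The linear map $(\mu_1,\nu,\mu_3)\mapsto(q_1,q_2,q_3)$ is invertible because $3n^2+n-1\ne0$, and
$$-(3n^2+n-1)\,\tau=n(4n-1)\,q_1+(2n^3-3n^2-4n+2)\,q_2+n(3n^2+n-1)\,q_3 .$$
For these coefficients, $A_2^2-A_1A_3=\lambda\,\Pi(\lambda)$. Hence the open set of $\mu$ with $Q>0$ and $\tau>0$ is nonempty exactly when $\lambda>\lambda_*$. Being open, it then contains points with all $\mu_i\ne0$.

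In the example, $n=10$ and we may take $(\mu_1,\nu,\mu_3)=-(75,6,2)$. Then $Q=(176,-106,30)$ is positive definite and $\tau=48$.

(iii) By (ii), we may assume that $0<k<1$. The $\bt_i$ are pairwise independent, with
$$\bt_1\wedge\bt_2=(n^2-1)^2,\qquad \bt_2\wedge\bt_3=(n-1)(n+1)^2(2n^2+2n-1).$$
So, as $\mu$ ranges over $\mathbf R^3$, the matrix $C$, with rows $\cc_1$ and $\cc_2$, fills the hyperplane
$$(n-1)\,\cc_1\wedge\bt_3+(2n^2+2n-1)\,\cc_2\wedge\bt_1=0 .$$
For the matrix $S$, the left side is a positive multiple of
$$(n^2-1)(4n^2-1)-(n+1)^2(2n^2+2n-1)-kn^2(2n^2+3n-2).$$
This polynomial is negative at $n=1$ and has leading term $2(1-k)n^4$, so it vanishes at some $n>1$. For this $n$, choose $\mu$ with $C=S$. Then $Q=h\,\alpha^TS\alpha$ is positive definite and $\tau=0$. A small increase of $\mu_1$ makes $\tau>0$, and a further small perturbation makes all the $\mu_i$ nonzero.
\end{proof}

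\section{SWIMMERS WITH EQUAL LINKS}\label{equal}

A regular swimmer with equal links has a trap, but it may be able to circle it without falling in. Table \ref{tab} lists four such swimmers. Swimmer A has the ratios used in the simulations of \cite{GLMP}.

The conditions below are unchanged when $B$, $C$ and $P$ are multiplied by positive constants. We compute the table with $6L^2C$ in place of $C$, with $\kappa_1=1$, and with
$$B=\begin{pmatrix}8&2\\4&4\end{pmatrix},\ h=1\quad(\eta=2\xi),\qquad\qquad B=\begin{pmatrix}28&7\\19&16\end{pmatrix},\ h=6\quad(\eta=3\xi).$$
Here $\bt_1=(4,1)$, $\bt_2=(19,7)$ and $\bt_3=(13,10)$. All four forms $Q$ are positive definite.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
&$\eta/\xi$&$\kappa_2/\kappa_1$&$M_1:M_2:M_3$&$\mu$&$Q$&$N$&$P$\\ \hline
A&2&1&$2:3:4$&$(6,4,3)$&$(90,84,120)$&$(-37,-50,-22)$&$(4,3,-4)$\\
B&2&1&$1:6:48$&$-(48,8,1)$&$(90,-228,192)$&$(139,6,8)$&$(-8,-47,8)$\\
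C&2&6&$1:8:32$&$-(32,4,1)$&$(18,-108,192)$&$(63,-34,-4)$&$(-4,-6,24)$\\
D&3&1&$4:19:-152$&$(-38,-8,1)$&$(693,-882,342)$&$(165,66,18)$&$(-8,-39,8)$\\ \hline
\end{tabular}
\caption{Four regular swimmers with $\lambda=1$.}\label{tab}
\end{table}

\subsection{A Bound on the Distance That Can Be Tracked}

\begin{mythm}\label{range}
Consider a trapping swimmer for which $N$ is negative definite, such as swimmer A. There are $\delta,K>0$ with the following property. For all admissible data with $0<r(0)\le\delta$, if an integrable field tracks $\Gamma$ on $[0,t]$, then the length of $\Gamma$ on $[0,t]$ is at most $Kr(0)^2$. In particular, from rest with $0<|\alpha_0|\le\delta$, this length is at most $K\alpha_0^2$, whatever the speed.
\end{mythm}

\begin{proof}
For small $\delta$, estimate \eqref{budget} keeps $r$ below $r_1/2$. If $T<\infty$, Lemma \ref{lower} therefore shows that the feedback is not integrable at $T$. So $t<T$ in all cases, and \eqref{budget} gives the bound.
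\end{proof}

\subsection{Circling the Trap}

\begin{mythm}\label{around}
Consider a regular swimmer.
\begin{enumerate}
\item[(i)] \emph{Prescribed speed.} Suppose that $zP+hN-Q$ is positive definite for some $z>0$. Then there are $\delta,K>0$ such that the feedback tracks $\Gamma$ on $[0,\infty)$ for all admissible data satisfying
$$\alpha_0^2/\delta\le\sigma\le\delta,\qquad |\dot\sigma|\le\delta\sigma,\qquad K\sqrt{\sigma(0)}\le r(0)\le\delta .$$
The field is bounded if $\inf\sigma>0$.
\item[(ii)] \emph{Modulated speed.} Suppose that $\widehat N>0$ on $Z=\{\phi\in\mathbf R/2\pi\mathbf Z:\widehat P(\phi)\le0\}$, and that
\begin{equation}\label{integral}
\int_Z\frac{\widehat Q}{\widehat N}\,d\phi<2\pi h .
\end{equation}
Then there is $\delta>0$ such that the following holds for all admissible data with $\Gamma$ of infinite length, $0<r(0)\le\delta$ and $|\alpha_0|\le\delta r(0)$. The whole of $\Gamma$ has an increasing reparametrization, with speed $\asymp r(0)^2$, that the feedback tracks on $[0,\infty)$ with a bounded field.
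\end{enumerate}
\end{mythm}

\begin{proof}
Fix a smooth positive $2\pi$-periodic function $f$ with mean $h$, and let $F$ be a periodic primitive of $(h-f)/\omega$. Put $u=\log\rho-F(\phi)$, so that $\dot u=\frac d{dt}(\log\rho-\beta\phi)+f\dot\phi/\omega$. Equations \eqref{slack} and \eqref{phase} give
\begin{equation}\label{barrier}
\Delta\,\dot u=f\rho^2\widehat P+w\,(f\widehat N-\widehat Q)+O(r\sigma+r^4+|\alpha_0|r).
\end{equation}

(i) Take $f=h$ and $F=0$. Let $\tilde w=\sigma\cos\tilde\psi$. By Lemma \ref{heading},
$$\tilde w=w+O(r\sigma)\asymp\sigma,\qquad |\dot{\tilde w}|\le|\dot\sigma|+O(\sigma^2)=O(\delta\sigma).$$
For large $K$, the inequality $h\rho^2>z\tilde w$ holds at $t=0$. At an instant of equality we have $r\asymp\sqrt\sigma$, and the right side of \eqref{barrier} is
$$w\,(z\widehat P+h\widehat N-\widehat Q)+O(\sqrt\delta\,\sigma)\ge c\sigma .$$
Since $\Delta\asymp\rho^2$, we get $\frac d{dt}(h\rho^2-z\tilde w)>0$ at that instant if $\delta$ is small. So the inequality persists, and $r\ge c\sqrt\sigma$. Together with \eqref{up}, this gives $T=\infty$. The bound on the field follows as in Theorem \ref{main}.

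(ii) By \eqref{integral}, we can choose $f$ so that $f\widehat N>\widehat Q$ on $Z$. Indeed, take a smooth positive function slightly above $\widehat Q/\widehat N$ on $Z$ and with small integral outside $Z$, then add a positive constant to make its mean $h$. For each $\phi$, the inequality
\begin{equation}\label{zphi}
z\widehat P+f\widehat N-\widehat Q>0
\end{equation}
has a solution $z>0$: a small one if $\phi\in Z$, and a large one otherwise. The inequality is strict and affine in $z$, so a partition of unity yields a smooth positive periodic solution $z(\phi)$.

Put $\varepsilon=e^{u(0)}\asymp r(0)$. Add the arclength $l$ along $\Gamma$ to the state, and choose the speed by the rule
$$\dot l=\sigma=\frac{\varepsilon^2f(\phi)\,e^{2F(\phi)}}{z(\phi)\cos\psi}.$$
The resulting differential equation is $C^1$ where $0<r<r_1$ and $\cos\psi>0$. Lemma \ref{heading} gives $\cos\psi\ge c$, so $\sigma\asymp\varepsilon^2$. Then \eqref{up} gives $r\le K\varepsilon$.

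When $u=\log\varepsilon$, we have $f\rho^2=zw$. By \eqref{zphi}, the right side of \eqref{barrier} is then at least $c\varepsilon^2-O(\delta\varepsilon^2)>0$. Hence $u\ge\log\varepsilon$ throughout, and $r\asymp\varepsilon$. The solution is therefore global, the field is bounded, and $l\to\infty$.
\end{proof}

\begin{cor}\label{examples}
Theorem \ref{around}(i) applies to swimmers C and D. Theorem \ref{around}(ii) applies to swimmer B, which differs from the swimmer of \cite{GLMP} only by its magnetic moments.
\end{cor}

\begin{proof}
For C, $10P+N-Q=(5,14,44)$. For D, $33P+6N-Q=(33,-9,30)$. Both forms are positive definite.

For B, the form $N$ is positive definite, $\alpha^TS\alpha=(8,6,4)$ and $\omega=\sqrt{23}$. Let $m$ be the slope of $S^{-1/2}(\cos\phi,\sin\phi)$, so that $d\phi=\omega\,dm/(8+6m+4m^2)$. The set $Z$ consists of two opposite arcs on which $8m^2-47m-8\le0$, and hence $-1/6<m<6.1$. It suffices to show that
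$$\int_{-1/6}^{6.1}\frac{90-228m+192m^2}{(139+6m+8m^2)(8+6m+4m^2)}\,dm<\frac{\pi}{\sqrt{23}}=0.655\ldots$$
On $[-1/6,0]$, the integrand is less than $134/(138\cdot7)<0.14$. For $m\ge0$, the denominator minus ten times the numerator is
$$212+m\,(32m^3+72m^2-1264m+3162).$$
Since $m^3\ge27m-54$ and $m^2\ge6m-9$, the bracket is at least $32m+786$. So the integrand is less than $1/10$ there. The integral is thus less than $0.14/6+0.61<0.64$.
\end{proof}

\begin{rmk}
Theorem \ref{around} does not start from rest, but a trapping swimmer with a small nonzero bend reaches the required amplitude by a short backward move. From rest, let the tip move at unit speed in the direction $\e_1(0)$, so that $\psi(0)=\pi$. By \eqref{bike}, $\psi=\pi+O(r+t)$. While $r$ and $t$ are small, $w$ is close to $-1$, and \eqref{Udot} gives $\dot U\asymp1$. Any small amplitude $\varepsilon>|\alpha_0|$ is therefore reached after a distance $O(\varepsilon^2)$ and a rotation $O(\varepsilon)$.
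\end{rmk}

\section{CONCLUSION AND PERSPECTIVES}\label{conclusion}

For the swimmer simulated in \cite{GLMP}, blow-up at the straight shape occurs for an open set of data, although this shape has codimension two, and no integrable field can track through it. This failure depends on the design. With a long middle link and suitable moments, the same feedback pushes the swimmer away from the straight shape, while the springs keep the amplitude small at low speed. The swimmer then has to beat, and its tip follows every slow admissible trajectory exactly.

Our analysis is local in the shape, so it does not cover a start from rest with a large bend. It also leaves out the borderline case $\tau=0$ and the swimmers that are not regular. We do not claim that the curvature bound $2/L$ is optimal. Finally, it would be interesting to know whether a chain of equal links can be repelling when it has more than three of them.

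\begin{thebibliography}{99}\small

\bibitem{GLMP} L. Giraldi, P. Lissy, C. Moreau and J.-B. Pomet, Controllability of a bent 3-link magnetic microswimmer, arXiv:1611.00993, 2016.

\bibitem{Purcell} E. M. Purcell, Life at low Reynolds number, \emph{Amer. J. Phys.} 45 (1977), 3--11.

\bibitem{GO} E. Gutman and Y. Or, Simple model of a planar undulating magnetic microswimmer, \emph{Phys. Rev. E} 90 (2014), 013012.

\bibitem{ADGZ} F. Alouges, A. DeSimone, L. Giraldi and M. Zoppello, Purcell magneto-elastic swimmer controlled by an external magnetic field, arXiv:1611.02020, 2016.

\bibitem{GP} L. Giraldi and J.-B. Pomet, Local controllability of the two-link magneto-elastic micro-swimmer, \emph{IEEE Trans. Automat. Control} 62 (2017). Addendum, with P. Lissy and C. Moreau, ibid. 63 (2018), 2303--2305.

\bibitem{Moreau} C. Moreau, Local controllability of a magnetized Purcell's swimmer, \emph{IEEE Control Syst. Lett.} 3 (2019), 637--642.

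\bibitem{GLMP24} L. Giraldi, P. Lissy, C. Moreau and J.-B. Pomet, Necessary conditions for local controllability of a particular class of systems with two scalar controls, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024), 4.

\bibitem{PBG1} L. Palazzolo, M. Binois and L. Giraldi, Non-locally controllable but trackable magnetic head flagellated swimmer, arXiv:2511.02535, 2025.

\bibitem{PBG2} L. Palazzolo, M. Binois and L. Giraldi, Optimal control of microswimmers for trajectory tracking using Bayesian optimization, arXiv:2602.09563, 2026.

\bibitem{PM} P. Prautsch and T. Mita, Control and analysis of the gait of snake robots, \emph{Proc. IEEE Int. Conf. on Control Applications}, 1999.

\bibitem{AT} R. Ariizumi and M. Tanaka, Manipulability analysis of a snake robot without a lateral constraint for head position control, \emph{Asian J. Control} 22 (2020).

\bibitem{MM} F. Matsuno and K. Mogi, Redundancy controllable system and control of snake robots based on kinematic model, \emph{Proc. 39th IEEE Conf. on Decision and Control}, 2000.

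\bibitem{DLG} G. De Canio, E. Lauga and R. E. Goldstein, Spontaneous oscillations of elastic filaments induced by molecular motors, \emph{J. R. Soc. Interface} 14 (2017), arXiv:1707.02346.

\bibitem{Isidori} A. Isidori, \emph{Nonlinear Control Systems}, 3rd ed., Springer, 1995.

\bibitem{Arnold} V. I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed., Springer, 1988.

\bibitem{FLT} R. Foote, M. Levi and S. Tabachnikov, Tractrices, bicycle tire tracks, hatchet planimeters, and a 100-year-old conjecture, \emph{Amer. Math. Monthly} 120 (2013), 199--216.

\end{thebibliography}
\end{document}
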